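\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=14cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\PN}{\mathcal{P}_{T^\perp}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\TT}{\textup{TTNN}}
\newcommand{\re}{\operatorname{Re}}

\title{The Optimal Logarithmic Factor in\\ Tensor Completion by Multi-Rank}
\author{Claude}
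\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Song, Ng and Zhang stated that $O(\mu Rn\log(nn_3))$ random entries suffice to complete a $\mu$-incoherent $n_1\times n_2\times n_3$ tensor, where $n=\max\{n_1,n_2\}$ and $R$ is the sum of the transformed multi-rank. We show that the possible improvement is governed by the number $z$ of zero entries of the multi-rank. For jointly incoherent tensors whose leverage is spread over polynomially many transformed slices, the optimal sample size has order $\mu Rn\log(2n_3/(z+1))$. The lower bound holds for every estimator and every unitary transformation with balanced columns. A convex program attains it under a random unitary transformation. Thus the logarithm can be removed exactly when a constant fraction of the slices vanish. When $\mu R$ is polynomially larger than $n$, we also remove it without joint incoherence. No randomness is assumed of the tensor.

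\vspace{2mm}\noindent\textbf{Keywords:} tensor completion, transformed multi-rank, minimax sample size, Kashin subspace, $\Lambda(q)$ set

\vspace{2mm}\noindent\textbf{AMS Subject Classifications 2020:} 15A69, 15A83, 46B09, 90C25

\section{Introduction}

Tensor completion asks for a tensor of low rank that agrees with an unknown tensor $\cZ\in\C^{n_1\times n_2\times n_3}$ on a random set $\Omega$ of entries. In the transformed tensor singular value decomposition (SVD) \cite{KKA,KM,SNZ0}, a unitary matrix $\Phi$ is applied to every tube of $\cZ$. The ranks $r_1,\ldots,r_{n_3}$ of the resulting frontal slices form the multi-rank. The convex model based on the transformed tensor nuclear norm (TTNN) is
\begin{equation}\label{model}
\min_{\cX}\ \|\cX\|_{\TT}\quad\text{s.t.}\quad \PO(\cX)=\PO(\cZ),
\end{equation}
where $\PO$ sets the entries outside $\Omega$ to zero.

For $n_3=1$ this is matrix completion. Cand\`es and Tao \cite{CT} showed that order $\mu rn\log n$ entries are necessary for $\mu$-incoherent $n\times n$ matrices of rank $r$. Following Chen \cite{Chen} and Ding and Chen \cite{DC}, Hariri \cite{Har} and Yan et al.\ \cite{Yan} recently proved that this order is sufficient.

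For tensors, Zhang and Aeron \cite{ZA} treated the discrete Fourier transform (DFT) in terms of the tubal rank $r=\max_t r_t$. Song, Ng and Zhang \cite{SNZ} replaced $rn_3$ by $R=\sum_t r_t$, and stated for every unitary $\Phi$ the sufficient sample size
\begin{equation}\label{old}
O\big(\mu Rn\log(nn_3)\big),\qquad n=\max\{n_1,n_2\}.
\end{equation}
They pointed out that the gain is greatest when the multi-rank is a sparse vector. Ge et al.\ \cite{Ge} allowed general linear transformations, with a factor that depends on the transformation. Li and Ng \cite{LN} used knowledge of a subspace along one mode in the Tucker model. All these bounds contain a logarithm of the dimension. It is absent for Gaussian measurements \cite{Lu}, but the matrix lower bound suggests that it is unavoidable when entries are sampled.

In this paper we ask how far \eqref{old} can be lowered for a given multi-rank. The answer depends on the number $z$ of indices with $r_t=0$. Under the conditions of Theorem \ref{main}, the optimal sample size has order
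\begin{equation}\label{new}
\mu Rn\,\log\frac{2n_3}{z+1}.
\end{equation}
The logarithm in \eqref{old} is therefore necessary for $z\le n_3^{0.99}$, falls to $\log\log n_3$ for $z=n_3/\log n_3$, and disappears for $z\ge 0.01n_3$. To our knowledge, these are the first exact recovery guarantees from uniformly sampled entries that need no logarithm and assume of the singular vectors only incoherence. Table \ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\caption{Sample sizes for $n\times n\times n_3$ tensors. Here $L=\log(nn_3)$, and $B$ and $\kappa$ are defined in Section \ref{sec2}. The full hypotheses of the last four rows are in Section \ref{sec3}.}\label{tab}
\vspace{1mm}
\begin{tabular}{|l|l|l|}
\hline
Result & Setting & Sample size\\\hline
\cite{CT,Har,Yan} & matrices & $\Theta(\mu rn\log n)$\\\hline
\cite{ZA} & tubal rank, DFT & $O(\mu rnn_3L)$\\\hline
\cite{Ge} & tubal rank, unitary $\Phi$ & $O(B^2\mu rnn_3L^2)$\\\hline
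\cite{SNZ} & multi-rank, unitary $\Phi$ & $O(\mu RnL)$\\\hline
Theorem \ref{lower} & any estimator, balanced $\Phi$ & $\Omega(\mu Rn\log(2n_3/(z+1)))$\\\hline
Theorem \ref{upperA} & joint incoherence & $O(\mu Rn\log(2\kappa))$\\\hline
Theorem \ref{upperB} & no joint incoherence & $O(\kappa^2\mu Rn)$\\\hline
Theorem \ref{main} & joint incoherence, random $\Phi$ & $\Theta(\mu Rn\log(2n_3/(z+1)))$\\\hline
\end{tabular}
\end{table}

The mechanism is that every vanishing slice imposes one linear equation on each tube. Up to $z$ missing positions of a tube can then be repaired, and collecting all but $z$ of $n_3$ coupons takes about $n_3\log(n_3/(z+1))$ draws. The lower bound combines this count with the missed-row construction of \cite{CT}.

For the upper bounds we apply symmetrization and contraction to a sampled $\ell_1$ norm on the descent cone. This device is taken from Talagrand's embedding theorem for subspaces of $L_1$ \cite{Tal}. Related arguments appear in the small-ball method for convex recovery \cite{Tropp} and in noisy matrix completion \cite{NW}. To avoid joint incoherence, we let the $\ell_1$ norm carry weights that depend on the descent direction.

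Section \ref{sec2} fixes notation. Section \ref{sec3} states and proves the theorems, and Section \ref{sec4} applies them to Fourier and cosine transformations. Section \ref{sec5} lists what remains open. Three lemmas are proved in the appendices.

\section{Transformed Tensor Singular Value Decomposition}\label{sec2}

After transposing the frontal slices if necessary, let $n=n_1\ge n_2$. We assume $L:=\log(nn_3)\ge2$. The letters $C,c$ denote positive absolute constants that may change between occurrences. For a random variable $Y$, put $[Y]_u=(\E|Y|^u)^{1/u}$. For $w\in\C^{n_3}$, put $\|w\|_{(q)}=n_3^{-1/q}\|w\|_q$.

The tubes of a tensor $\cA$ are the vectors $\cA_{ij:}\in\C^{n_3}$. Its transformed slices are the matrices $\hat A_t=\sum_k\Phi_{tk}\cA(:,:,k)$. The transformation preserves the entrywise inner product, and the norms
\[
\|\cA\|_{\TT}=\sum_t\|\hat A_t\|_*,\qquad \|\cA\|=\max_t\|\hat A_t\|
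\]
are dual to each other. We write $\|\cA\|_1$ for the entrywise $\ell_1$ norm, and $\|\cA\|_{\infty,2}$ for the largest Frobenius norm of a slice $\cA(i,:,:)$ or $\cA(:,j,:)$. The unit tensor at position $\omega=(i,j,k)$ is $\cE_\omega$. For a matrix $a$, the tensor $a\circ\cA$ has entries $a_{ij}\cA_{ijk}$.

\begin{definition}
Let $\cZ\ne0$, and let $\hat Z_t=U_t\Sigma_tV_t^H$ be compact SVDs, so that $U_t$ and $V_t$ have $r_t=\operatorname{rank}\hat Z_t$ columns. The multi-rank is $\mathbf r=(r_1,\ldots,r_{n_3})$, and
\[
R=\sum_tr_t,\quad r=\max_tr_t,\quad S=\{t:r_t>0\},\quad s=|S|,\quad z=n_3-s.
\]
We put $S_b=\{t:r_t\ge b\}$. The tensor $\cQ$ has transformed slices $U_tV_t^H$. The orthogonal projection $\PN$ maps $\hat A_t$ to $(I-U_tU_t^H)\hat A_t(I-V_tV_t^H)$, and $\PT$ is the complementary projection.
\end{definition}

\begin{remark}
The skinny SVD in \cite{SNZ} has $r$ columns in every slice. We keep only the $r_t$ columns with nonzero singular values, which weakens the incoherence condition below. Counting the other columns would force $\mu R\ge rn_3$ and reduce \eqref{old} to the tubal rank bound.
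\end{remark}

The transformation enters our bounds through the following quantities.

\begin{definition}
Let $B=n_3\max_{t,k}|\Phi_{tk}|^2$. For an index set $A$, let
\[
\pi(A)=n_3\max_k\sum_{t\in A}|\Phi_{tk}|^2 .
\]
Let $\kappa$ and $\kappa_*$ be the least constants such that
\begin{align}
\sqrt{n_3}\,\|w\|_2&\le\kappa\|w\|_1 &&\text{whenever $\Phi w$ is supported in $S$},\label{kap}\\
\sqrt{n_3}\,\|w\|_2&\le\kappa_*\Big(\|w\|_1+\sum_{t\notin S}|(\Phi w)_t|\Big)&&\text{for all $w\in\C^{n_3}$}.\label{kaps}
\end{align}
\end{definition}

Then $|A|\le\pi(A)\le B|A|$ and $1\le\kappa\le\kappa_*\le\sqrt{n_3}$. The DFT has $B=1$, and the discrete cosine transform (DCT) has $B\le2$. We call $\Phi$ \emph{balanced} if $\pi(S_b)=O(|S_b|+L)$ for all $b$. This includes the DFT, the DCT and, by Lemma \ref{haar}, most unitary matrices.

\section{Main Results}\label{sec3}

Each entry belongs to $\Omega$ independently with probability $p$, and $m=pn_1n_2n_3$. Besides \eqref{model}, we consider the convex model that uses the positions of the vanishing slices:
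\begin{equation}\label{model2}
\min_{\cX}\ \|\cX\|_{\TT}\quad\text{s.t.}\quad \PO(\cX)=\PO(\cZ),\quad \hat X_t=0\ \ (t\notin S).
\end{equation}
A model \emph{recovers} $\cZ$ if $\cZ$ is its unique minimizer.

\begin{definition}
For $\mu\ge1$ and $0<\ell\le1$, consider the following conditions, required for all indices:
\begin{align}
&\sum_t|\Phi_{tk}|^2\|U_t^He_i\|_2^2\le\frac{\mu R}{n_1n_3},\qquad
\sum_t|\Phi_{tk}|^2\|V_t^He_j\|_2^2\le\frac{\mu R}{n_2n_3},\tag{A1}\\
&\|U_t^He_i\|_2^2\le\ell,\qquad \|V_t^He_j\|_2^2\le\ell,\tag{A2}\\
&\|\cQ_{ij:}\|_{(q)}\le\sqrt{\frac{q\,\mu R}{n_1n_2n_3}}\qquad(q\ge2).\tag{A3}
\end{align}
Let $\mathfrak M$ be the class of tensors of multi-rank $\mathbf r$ that satisfy \textup{(A1)--(A3)}. An estimator is a Borel, possibly randomized, function of the observations, and it may use $\Phi,\mathbf r,\mu,\ell$. Let $m^*$ be the infimum of the $m$ for which some estimator returns each $\cZ\in\mathfrak M$ with probability at least $1/2$.
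\end{definition}

Condition (A1) is the incoherence condition of \cite{SNZ}. Condition (A3) is a weak form of the joint incoherence bound $|\cQ_{ijk}|^2\le\mu R/(n_1n_2n_3)$. Put
\[
d=\frac{\mu R}{n_2},\qquad \nu=\frac d{n_3},\qquad\text{so that}\qquad \frac{m}{\mu Rn}=\frac p\nu .
\]
Summing (A1) over $k$ gives
\begin{equation}\label{total}
\sum_t\|U_t^He_i\|_2^2\le d,\qquad \sum_t\|V_t^He_j\|_2^2\le d.
\end{equation}
Thus (A1) implies (A2) with $\ell=\min\{1,d\}$, and $d/\ell$ measures over how many slices the leverage is spread. If all nonzero slices have rank $r$ and $\ell=\mu r/n_2$, then $d/\ell=s$.

We begin with the lower bound.

\begin{theorem}\label{lower}
Let $\Phi$ be unitary, let $p\le1/2$, and suppose that
\begin{equation}\label{adm}
\mu R\ge200\sum_{b=1}^r\pi(S_b),\qquad \ell n_2\ge200r.
\end{equation}
Assume one of the following:
\begin{itemize}
\item[\textup{(a)}] $s\ge2$, $d/\ell\le s$, and $m\le c\,\dfrac{s}{\pi(S)}\,\mu Rn\log\dfrac{2n_3}{z+1}$;
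\item[\textup{(b)}] $m\le c\min\{1/B,\ell/d\}\,\mu Rn\log n$;
\item[\textup{(c)}] $\Phi$ is the DFT, $S$ is a subgroup of $\mathbb Z_{n_3}$, $d/\ell\le s$, and $m\le c\,\mu Rn\log n$.
\end{itemize}
Then for every estimator there is a tensor in $\mathfrak M$ that it returns with probability at most $e^{-\sqrt n/3}$.
\end{theorem}

For the DFT, \eqref{adm} says that $\mu$ and $\ell$ exceed their least possible values by a constant factor. The next two theorems hold for each fixed tensor.

\begin{theorem}\label{upperA}
Let $\cZ\in\mathfrak M$, $n\ge L^2$ and $\mu R\ge BL^3$. Put $K=\kappa$ for model \eqref{model2}, and $K=2\kappa_*+4\kappa_*^2\mu R/n_3$ for model \eqref{model}. The model recovers $\cZ$ with probability at least $1-e^{-L}$ if
\[
m\ge C\mu Rn\Big(\log(2K)+\min\big\{1,K\sqrt{\ell/d}\big\}\,L\Big).
\]
\end{theorem}

\begin{theorem}\label{upperB}
Let $\cZ$ satisfy \textup{(A1)} and \textup{(A2)} with $\ell\le L^{-2}$ and $d\ge BL^2$. Put $J=\lceil\log(8n^2)/\log(d/L)\rceil$ and $K=\kappa$. Model \eqref{model2} recovers $\cZ$ with probability at least $1-e^{-L}$ if
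\[
m\ge CK^2J^2\mu Rn .
\]
If $\mu R\le n_3/(16J\kappa_*)^2$, the same holds for model \eqref{model} with $K=2\kappa_*$.
\end{theorem}

For a random transformation the bounds meet.

\begin{theorem}\label{main}
Fix $0<\epsilon\le1$. Suppose that $nn_3$ is sufficiently large in terms of $\epsilon$, that $n\ge L^2$, $\mu\ge C$ and $\ell n_2\ge200r$, and that
\[
(nn_3)^\epsilon\le d/\ell\le s .
\]
With probability at least $1-e^{-\sqrt{n_3}}-e^{-L}$, a Haar-distributed unitary $\Phi$ has the following properties.
\begin{itemize}
\item[\textup{(i)}] $c\,m_0\le m^*\le C\epsilon^{-1}m_0$, where
\[
m_0=\min\Big\{n_1n_2n_3,\ \mu Rn\log\frac{2n_3}{z+1}\Big\}.
\]
The upper bound is attained by model \eqref{model2}.
\item[\textup{(ii)}] Model \eqref{model} recovers each $\cZ\in\mathfrak M$ if $m\ge C\epsilon^{-1}\mu Rn\log\dfrac{2n_3+\mu R}{z+1}$.
\item[\textup{(iii)}] Suppose also that $d\ge(nn_3)^\epsilon$, $\ell\le L^{-2}$ and $z\ge\theta n_3$ with $\theta>0$. Model \eqref{model2} recovers each tensor of multi-rank $\mathbf r$ satisfying \textup{(A1)} and \textup{(A2)} if $m\ge C\epsilon^{-2}\theta^{-3}\mu Rn$.
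\end{itemize}
Each recovery statement holds with probability at least $1-e^{-L}$ over $\Omega$. The tensor may depend on $\Phi$.
\end{theorem}

We now compare these results with \eqref{old}. In the range of Theorem \ref{main}, Theorem \ref{lower}(a) shows that no balanced transformation and no algorithm improves on the order \eqref{new}. If $\mu R=O(n_3)$, part (ii) shows that the model of \cite{SNZ} attains this order with no knowledge of $S$. The lower bound applies also to the larger class without (A3), so a constant fraction of vanishing slices is needed in part (iii).

Some assumption on $d/\ell$ is unavoidable. If $B=O(1)$, $\mu R\le n_2$ and $\ell=d$, so that (A2) adds nothing to (A1), then Theorem \ref{lower}(b) requires the factor $\log n$ for every $z$.

The proofs use one deterministic proposition and four lemmas. Define the cone
\[
D=\{\cW:\ \|\PN(\cW)\|_{\TT}\le|\langle\cQ,\cW\rangle|\},
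\]
which is invariant under multiplication by complex scalars.

\begin{proposition}\label{det}
\textup{(i)} If model \eqref{model} does not recover $\cZ$, then some nonzero $\cW\in D$ vanishes on $\Omega$. For model \eqref{model2}, we may also require $\hat W_t=0$ for $t\notin S$.

\textup{(ii)} Under \textup{(A1)} and \textup{(A2)}, for all $i,j$ and $w\in\C^{n_3}$,
\[
\Big\|\PT\Big(\sum_kw_k\cE_{ijk}\Big)\Big\|_F^2\le2\min\{\nu\|w\|_1^2,\ \ell\|w\|_2^2\}.
\]
\end{proposition}

\begin{proof}
Part (i) follows from the subgradient inequality for the nuclear norm, summed over the slices:
\[
\|\cZ+\cW\|_{\TT}\ge\|\cZ\|_{\TT}+\re\langle\cQ,\cW\rangle+\|\PN(\cW)\|_{\TT}.
\]
The left side in (ii) is at most $\sum_t|(\Phi w)_t|^2(\|U_t^He_i\|_2^2+\|V_t^He_j\|_2^2)$. This is at most $2\ell\|w\|_2^2$, and it is at most $2\nu$ when $w=e_k$. The triangle inequality gives the bound in terms of $\|w\|_1$.
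\end{proof}

The first lemma is Talagrand's concentration inequality, in a form that follows from \cite[Theorem 1.1]{KR}.

\begin{lemma}\label{tal}
Let $\xi_\omega$ be finitely many independent real centered variables with $|\xi_\omega|\le1$ and $\E\xi_\omega^2\le p$. Let $F$ be a set of complex vectors $f$ with $\|f\|_2\le\sigma$ and $\|f\|_\infty\le\beta$, and put $Y=\sup_{f\in F}|\sum_\omega\xi_\omega f_\omega|$. For $x\ge1$,
\[
\PP\{Y>2\E Y+C(\sigma\sqrt{px}+\beta x)\}\le e^{-x},\qquad
[Y]_x\le2\E Y+C(\sigma\sqrt{px}+\beta x).
\]
\end{lemma}

Let $\delta_\omega$ be the indicator of $\omega\in\Omega$. Let $\cG$ have entries $\varepsilon_\omega\delta_\omega$, where the $\varepsilon_\omega$ are independent random signs. In the next two lemmas $a$ is a fixed nonnegative $n_1\times n_2$ matrix.

\begin{lemma}\label{contr}
For a bounded set $F$ of tensors and $0<M\le\infty$, put
\[
\Delta(F,a,M)=\sup_{\cW\in F}\Big|\sum_{i,j,k}(\delta_{ijk}-p)\min\{a_{ij}|\re\cW_{ijk}|,M\}\Big|.
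\]
Then, for $u\ge1$ and $\cH=a\circ\cG$,
\[
[\Delta(F,a,M)]_u\le4\Big[\sup_{\cW\in F}\Big(|\langle\PT(\cH),\cW\rangle|+\|\cH\|\,\|\PN(\cW)\|_{\TT}\Big)\Big]_u .
\]
\end{lemma}

\begin{lemma}\label{spec}
If the rows and columns of $a$ have Euclidean norm at most $\sigma$, and its entries are at most $\alpha$, then
\[
\big[\|a\circ\cG\|\big]_L\le C\Big(\sigma\sqrt p+\alpha L\sqrt p+\alpha\sqrt{BL^3/n_3}\Big).
\]
\end{lemma}

\begin{lemma}\label{haar}
For fixed $\mathbf r$ and Haar-distributed $\Phi$, with probability at least $1-e^{-\sqrt{n_3}}-e^{-L}$,
\[
B\le CL,\qquad \pi(S_b)\le C(|S_b|+L)\ \ (1\le b\le r),\qquad \kappa_*\le C\Big(\frac{n_3}{z+1}\Big)^{3/2}.
\]
\end{lemma}

The last estimate is a variant of Kashin's theorem \cite{Kashin}. Lemmas \ref{contr}--\ref{haar} are proved in the appendices. We also use the fact that $[\max_\iota Y_\iota]_L\le e^3\max_\iota[Y_\iota]_L$ for at most $e^{3L}$ nonnegative variables.

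\vspace{2mm}\noindent\textbf{Proof of Theorem \ref{lower}.}
We construct a ball of tensors in $\mathfrak M$ that the samples fail to separate.

\emph{Construction.} Let $A_0=S$ in cases (a) and (c). In case (b), let $A_0$ consist of one element of $S$. Put $A_1=S\setminus A_0$ and $A_b=S_b$ for $2\le b\le r$. Each $t$ lies in exactly $r_t$ of these sets. Put
\[
h_b=\big\lceil\max\{96\,\pi(A_b)/d,\ 1/\ell\}\big\rceil\qquad(0\le b\le r).
\]
By \eqref{adm}, $\sum_b\pi(A_b)\le dn_2/100$, so $\sum_bh_b\le0.96n_2+4r/\ell\le n_2$. Choose disjoint sets $F_b$ of $h_b$ columns, and let $v_b=h_b^{-1/2}\mathbf 1_{F_b}$.

Let $I$ be a set of $\lfloor n/2\rfloor\ge n/3$ rows, and let $u_0=|I|^{-1/2}\mathbf 1_I$. Let $u_1,\ldots,u_r$ be orthonormal Fourier vectors on the remaining rows. All entries of all $u_b$ have modulus at most $\sqrt{3/n}$.

For each $b$ there is a vector $\eta_b$, equal to $\pm1$ on $A_b$ and to zero elsewhere, such that
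\begin{equation}\label{signs}
\|\Phi^H\eta_b\|_{(q)}\le\sqrt{8q\,\pi(A_b)/n_3}\qquad(q\ge2).
\end{equation}
Indeed, for random signs Khintchine's inequality gives $\E\|\Phi^H\eta_b\|_{(q)}^q\le(q\pi(A_b)/n_3)^{q/2}$. Hence $\|\Phi^H\eta_b\|_{(q)}>2\sqrt{q\pi(A_b)/n_3}$ has probability at most $2^{-q}$. These probabilities sum to at most $1/3$ over even $q$. Rounding $q$ up to an even integer gives \eqref{signs}.

For $x=(x_t)_{t\in A_0}$, with each $x_t\in\C^n$ supported in $I$, define $\cZ(x)$ by
\[
\hat Z_t(x)=\mathbf 1\{t\in A_0\}\,x_tv_0^H+\sum_{b=1}^r\eta_{bt}u_bv_b^H .
\]
Let $x^0_t=\eta_{0t}u_0$. For $x$ near $x^0$, slice $t$ is a sum of $r_t$ nonzero rank-one terms with orthogonal left factors and orthogonal right factors. The multi-rank is therefore $\mathbf r$.

For $j\in F_b$ we have $\|V_t^He_j\|_2^2=\mathbf 1\{t\in A_b\}/h_b$, and the other columns have leverage zero. The conditions on $V_t$ in (A1) and (A2) follow from the choice of $h_b$. At $x^0$ we have $\|U_t^He_i\|_2^2\le3r_t/n$, and $\sum_t|\Phi_{tk}|^2r_t\le\sum_b\pi(S_b)/n_3$. By \eqref{adm}, the conditions on $U_t$ hold strictly.

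At $x^0$, each nonzero tube of $\cQ$ equals $u_b(i)h_b^{-1/2}\Phi^H\eta_b$ for some $b$. By \eqref{signs}, it satisfies $\|\cQ_{ij:}\|_{(q)}\le\frac12\sqrt{q\nu/n}$, which is half the bound in (A3). The entries of $\cQ$ and of $U_tU_t^H$ are continuous in $x$ near $x^0$. Hence $\cZ(x)\in\mathfrak M$ for all $x$ in a small ball around $x^0$. We draw $x$ uniformly from this ball.

\emph{Ambiguous rows.} For $i\in I$, let
\[
O_i=\{k:\ (i,j,k)\in\Omega\text{ for some }j\in F_0\}.
\]
Call row $i$ ambiguous if $\Phi^Hy$ vanishes on $O_i$ for some nonzero $y$ supported in $A_0$. In that case, adding a multiple of $(y_te_i)_t$ to $x$ changes $\cZ(x)$ but not the observations.

Fix such an $\Omega$ and the randomness of the estimator. The set of $x$ on which the estimator is correct meets every line in this direction at most once, so it has measure zero. The sets $O_i$ are independent. It therefore suffices to show that each row is ambiguous with probability at least $n^{-1/2}$. The success probability, averaged over $x$, is then at most $(1-n^{-1/2})^{n/3}\le e^{-\sqrt n/3}$.

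Each $k$ lies outside $O_i$ independently with probability $(1-p)^{h_0}\ge e^{-2ph_0}$. In cases (a) and (c) we have $1\le1/\ell\le\pi(S)/d$, and thus $h_0\le97\pi(S)/d$.

(a) Let $\lambda=\log(n_3/(z+1))$. Then $\lambda\ge(s-1)/n_3\ge s/(2n_3)$, so for small $c$,
\[
2ph_0\le194c\,\frac s{n_3}(\log2+\lambda)\le582c\lambda\le\lambda .
\]
The binomial variable $n_3-|O_i|$ therefore has mean at least $z+1$. A binomial median is at least the integer part of the mean \cite{KB}. So $|O_i|\le s-1$ with probability at least $1/2\ge n^{-1/2}$, and the row is then ambiguous by counting dimensions.

(b) Here $2ph_0n_3\le4(p/\nu)\max\{96B,d/\ell\}\le\frac12\log n$ for small $c$. Hence $O_i$ is empty with probability at least $n^{-1/2}$.

(c) The vectors $\Phi^Hy$ are now the $s$-periodic vectors. The row is ambiguous if $O_i$ misses a fixed residue class modulo $s$. This has probability at least $e^{-2ph_0n_3/s}\ge e^{-194p/\nu}\ge n^{-1/2}$ for small $c$. \qed

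\vspace{2mm}\noindent\textbf{Proof of Theorem \ref{upperA}.}
For $\cW\ne0$, put $\rho(\cW)=\sqrt{n_3}\sum_{i,j}\|\cW_{ij:}\|_2/\|\cW\|_1$. H\"older's inequality and interpolation give, for $q\ge2$,
\begin{equation}\label{holder}
|\langle y,w\rangle|\le\|y\|_{(q)}\,\|w\|_1^{1-2/q}\big(\sqrt{n_3}\|w\|_2\big)^{2/q}\qquad(y,w\in\C^{n_3}).
\end{equation}
Apply this to each tube, use (A3), and apply H\"older's inequality to the sum over tubes. For nonzero $\cW\in D$ we obtain
\begin{equation}\label{cone}
\|\PN(\cW)\|_{\TT}\le\sqrt{q\nu/n}\;\rho(\cW)^{2/q}\,\|\cW\|_1 .
\end{equation}

Suppose that recovery fails. Take $\cW$ from Proposition \ref{det}(i), with $\|\cW\|_1=1$. We claim that $\rho=\rho(\cW)\le K$. For model \eqref{model2} this follows from \eqref{kap}. For model \eqref{model}, note that $\PN$ fixes the slices outside $S$. Summing \eqref{kaps} over the tubes and using \eqref{cone} with $q=4$ gives
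\[
\rho\le\kappa_*\big(1+\sqrt{n_1n_2}\,\|\PN(\cW)\|_{\TT}\big)
\le\kappa_*+2\kappa_*\sqrt{\frac{\mu R\rho}{n_3}}
\le\kappa_*+\frac\rho2+\frac{2\kappa_*^2\mu R}{n_3}.
\]
This proves the claim.

Let $F=\{\cW\in D:\|\cW\|_1=1,\ \rho(\cW)\le K\}$, and let $\Delta=\Delta(F,a,\infty)$ with $a_{ij}=1$. After multiplying $\cW$ by $\sqrt{-1}$ if necessary, $\|\re\cW\|_1\ge1/2$. Since $\cW$ vanishes on $\Omega$, failure implies $\Delta\ge p/2$.

We bound the two terms in Lemma \ref{contr}. From now on $q=2+2\log K$, so that $K^{2/q}\le e$. The hypotheses give $p\ge\nu$, hence $pn\ge\mu R/n_3\ge BL^3/n_3$. Lemma \ref{spec} and $n\ge L^2$ yield $[\|\cG\|]_L\le C\sqrt{pn}$. By \eqref{cone},
\begin{equation}\label{normal}
\Big[\sup_{\cW\in F}\|\cG\|\,\|\PN(\cW)\|_{\TT}\Big]_L\le C\sqrt{p\nu q}.
\end{equation}

For the tangent term, let $\cX=\PT(\cG)$ and
\[
Y_{ij}=\sup\big\{|\langle\cX_{ij:},w\rangle|:\ \|w\|_1\le1,\ \sqrt{n_3}\|w\|_2\le K\big\}.
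\]
For $\cW\in F$,
\begin{equation}\label{tangent}
|\langle\cX,\cW\rangle|\le\sum_{i,j}Y_{ij}\Big(\|\cW_{ij:}\|_1+\frac{\sqrt{n_3}}K\|\cW_{ij:}\|_2\Big)\le2\max_{i,j}Y_{ij}.
\end{equation}
An entry $\cX_\omega$ is a linear combination of the $\cG_{\omega'}$ with coefficients $\langle\PT(\cE_\omega),\PT(\cE_{\omega'})\rangle$. By Proposition \ref{det}(ii), the coefficient vector has $\ell_2$ norm at most $\sqrt{2\nu}$ and $\ell_\infty$ norm at most $2\nu$. Lemma \ref{tal} gives $[\cX_\omega]_q\le C(\sqrt{p\nu q}+\nu q)$. By \eqref{holder} and Jensen's inequality,
\[
\E Y_{ij}\le e\,\E\|\cX_{ij:}\|_{(q)}\le C(\sqrt{p\nu q}+\nu q).
\]

Put $\chi=\min\{1,K\sqrt{\ell/d}\}$. The variable $Y_{ij}$ is a supremum of $|\langle\cG,f\rangle|$ over the tensors $f=\PT(\sum_kw_k\cE_{ijk})$. Proposition \ref{det}(ii) gives $\|f\|_F\le\chi\sqrt{2\nu}$, and therefore $|f_\omega|=|\langle\PT(\cE_\omega),f\rangle|\le2\chi\nu$. By Lemma \ref{tal},
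\[
[Y_{ij}]_L\le C\big(\sqrt{p\nu q}+\nu q+\chi\sqrt{p\nu L}+\chi\nu L\big).
\]
Together with \eqref{normal}, \eqref{tangent} and Lemma \ref{contr}, this gives
\[
[\Delta]_L\le C\Big(\sqrt{p\nu(q+\chi L)}+\nu(q+\chi L)\Big).
\]
Under the sampling hypothesis the right side is at most $p/(2e)$. Markov's inequality gives $\PP\{\Delta\ge p/2\}\le e^{-L}$. \qed

\vspace{2mm}\noindent\textbf{Proof of Theorem \ref{upperB}.}
Without (A3), the tensor $\cQ$ may be concentrated on few tubes. We therefore weight the tubes according to $\cW$. A weight takes $O(L)$ bits to specify, while a tube receives on average at least $d\ge L^2$ samples. This allows a union bound over the weights.

\emph{Step 1: a weighted norm.} Let $\mathbb A$ be the set of nonnegative matrices whose rows and columns have Euclidean norm at most $1$ and whose entries are at most $1/L$. Define
\[
N(\cW)=\max_{a\in\mathbb A}\sum_{i,j}a_{ij}\|\cW_{ij:}\|_2,\qquad
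N^\circ(\cX)=\max\Big\{\|\cX\|_{\infty,2},\ L\max_{i,j}\|\cX_{ij:}\|_2\Big\}.
\]
Then $|\langle\cX,\cW\rangle|\le N^\circ(\cX)N(\cW)$. By \eqref{total} and (A2), $\|\cQ\|_{\infty,2}^2\le d$ and $\|\cQ_{ij:}\|_2^2\le\ell d\le d/L^2$. Hence
\begin{equation}\label{cone2}
\|\PN(\cW)\|_{\TT}\le\sqrt d\,N(\cW)\qquad(\cW\in D).
\end{equation}

\emph{Step 2: one weight matrix.} We claim that for every $a\in\mathbb A$, every $M$, and every $F\subset\{\cW\in D:N(\cW)\le1\}$,
\begin{equation}\label{mean}
\E\Delta(F,a,M)\le C\sqrt{pd}.
\end{equation}
Let $\cH=a\circ\cG$ and $\cX=\PT(\cH)$. Since $pn_3\ge d\ge BL$, Lemma \ref{spec} gives $\E\|\cH\|\le C\sqrt p$. By Lemma \ref{contr} and \eqref{cone2}, it remains to show that $\E N^\circ(\cX)\le C\sqrt{pd}$.

We have $\hat X_t=U_tU_t^H\hat H_t(I-V_tV_t^H)+\hat H_tV_tV_t^H$. Thus \eqref{total} gives
\[
\|\cX(i,:,:)\|_F\le\sqrt d\,\|\cH\|+\Big(\sum_t\|e_i^H\hat H_tV_t\|_2^2\Big)^{1/2},
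\]
and there is a symmetric bound for $\cX(:,j,:)$. So $N^\circ(\cX)$ is at most $\sqrt d\|\cH\|$ plus the largest Euclidean norm among the vectors
\[
(e_i^H\hat H_tV_t)_t,\qquad (U_t^H\hat H_te_j)_t,\qquad L\cX_{ij:}.
\]

Each of these vectors is the image of $\cG$ under a linear map with operator norm at most $1$, Hilbert--Schmidt norm at most $\sqrt{2d}$, and column norms at most $\sqrt{2\nu}$. To see this for the first vector, note that column $(i,j,k)$ has squared norm at most $a_{ij}^2\nu$ by (A1), and columns with a different first index vanish. The second vector is symmetric to the first. For the third, use $La_{i'j'}\le1$, $\|\PT(\cE_\omega)\|_F^2\le2\nu$ and $\sum_k\|\PT(\cE_{ijk})\|_F^2\le2d$. All three maps are compositions of contractions.

By Lemma \ref{tal}, the norm $Y$ of each vector satisfies
\[
[Y]_L\le C\big(\sqrt{pd}+\sqrt{pL}+L\sqrt\nu\big)\le C\sqrt{pd},
\]
because $d\ge L^2$ and $p\ge\nu$. There are at most $3n^2\le e^{3L}$ such vectors, and \eqref{mean} follows.

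\emph{Step 3: all weight matrices.} Put $\Lambda=d/L\ge2$. For $\tau\in\{\Lambda^{-1},\ldots,\Lambda^{-J}\}$, let $\mathbb A_\tau$ consist of the $a\in\mathbb A$ with at most $1/\tau$ nonzero entries, each a power of two in $[n^{-1/2}/4,1]$. Condition (A2) forces $n\ge1/\ell\ge L^2\ge4$. So there are at most $n$ such powers, and
\[
|\mathbb A_\tau|\le(1+n^3)^{1/\tau}\le e^{4L/\tau}.
\]
For $a\in\mathbb A_\tau$, set
\[
F_{a,\tau}=\{\cW\in D:\ N(\cW)\le1,\ \|a\circ\cW\|_F^2\le\Lambda\tau\},\qquad M_\tau=\frac{K\Lambda\tau}{2\sqrt{n_3}}.
\]
Apply Lemma \ref{tal} with $\xi_\omega=\delta_\omega-p$, $\sigma^2=\Lambda\tau$, $\beta=M_\tau$ and $x=6L/\tau$, and use \eqref{mean}. Outside an event of probability at most $\sum_\tau e^{-2L/\tau}\le e^{-L}$, all $\tau$ and all $a\in\mathbb A_\tau$ satisfy
\begin{equation}\label{unif}
\Delta(F_{a,\tau},a,M_\tau)\le C\Big(\sqrt{pd}+\frac{Kd}{\sqrt{n_3}}\Big)<\frac{p\sqrt{n_3}}{32KJ}.
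\end{equation}
The last inequality holds because $pn_3/(K^2J^2d)$ exceeds a large constant.

\emph{Step 4: choice of the weights.} Suppose that recovery fails. Take $\cW$ from Proposition \ref{det}(i), with $N(\cW)=1$. Average a maximizer in the definition of $N(\cW)$ with the constant matrix $n^{-1/2}$, which lies in $\mathbb A$. Round each entry down to a power of two. This gives $a'\in\mathbb A$ with entries at least $n^{-1/2}/4$, such that the numbers $b_{ij}=a'_{ij}\|\cW_{ij:}\|_2$ have sum in $[1/4,1]$.

The $b_{ij}$ below $1/(8n^2)$ contribute at most $1/8$. The $J$ intervals $[\tau,\Lambda\tau]$ cover $[1/(8n^2),1]$. Hence, for some $\tau$, the $b_{ij}$ in $[\tau,\Lambda\tau]$ have sum $\Sigma\ge1/(8J)$. Let $a$ equal $a'$ at these positions and zero elsewhere. Then $a\in\mathbb A_\tau$ and $\|a\circ\cW\|_F^2\le\Lambda\tau\Sigma$, so $\cW\in F_{a,\tau}$. Moreover,
\begin{equation}\label{mass}
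\|a\circ\cW\|_1\ge\sqrt{n_3}\,\Sigma/K .
\end{equation}
For model \eqref{model2} this follows from \eqref{kap}. For model \eqref{model} it follows from \eqref{kaps}, because \eqref{cone2} gives
\[
\sum_{t\notin S}\sum_{i,j}a_{ij}|(\hat W_t)_{ij}|\le\|a\|_F\sum_{t\notin S}\|\hat W_t\|_F\le\sqrt{n_2d}=\sqrt{\mu R}\le\frac{\sqrt{n_3}\,\Sigma}{2\kappa_*}.
\]

Since $\min\{y,M\}\ge y-y^2/(4M)$, inequality \eqref{mass} yields
\[
\sum_{i,j,k}\min\{a_{ij}|\cW_{ijk}|,M_\tau\}\ge\Big(\frac{\sqrt{n_3}}K-\frac{\Lambda\tau}{4M_\tau}\Big)\Sigma\ge\frac{\sqrt{n_3}}{16KJ}.
\]
After multiplying $\cW$ by $\sqrt{-1}$ if necessary, the same sum for $\re\cW$ is at least half as large. As $\cW$ vanishes on $\Omega$, this contradicts \eqref{unif}. \qed

\vspace{2mm}\noindent\textbf{Proof of Theorem \ref{main}.}
Let $\Phi$ satisfy the bounds of Lemma \ref{haar}. The hypotheses give $r\le\ell n_2\le\mu Re^{-\epsilon L}$. Hence
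\[
\sum_b\pi(S_b)\le C(R+rL)\le\mu R/200
\]
for large $\mu$ and $nn_3$. Also $s\ge e^{\epsilon L}\ge L$, so $\pi(S)\le Cs$. Theorem \ref{lower}(a) gives $m^*\ge cm_0$.

Next, $\mu R\ge e^{\epsilon L}\ge BL^3$, so Theorem \ref{upperA} applies. If $K\le e^{\epsilon L/4}$, then $K\sqrt{\ell/d}\,L\le Le^{-\epsilon L/4}\le4/\epsilon$. Otherwise $L\le(4/\epsilon)\log K$. In both cases $m\ge C\epsilon^{-1}\mu Rn\log(2K)$ suffices. Inserting the bound on $\kappa_*\ge\kappa$ gives (ii). It also gives the upper bound in (i), since $p=1$ always suffices.

In (iii) we have $d\ge BL^2$, $J\le C/\epsilon$ and $\kappa^2\le C\theta^{-3}$, so Theorem \ref{upperB} applies. \qed

\section{Examples}\label{sec4}

We now consider the two fixed transformations used in \cite{SNZ}. Throughout this section we assume the parameter range of Theorem \ref{main}, and sample sizes are capped at $n_1n_2n_3$. Since $B\le2$, the preceding proof gives
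\[
c\,\mu Rn\log\frac{2n_3}{z+1}\ \le\ m^*\ \le\ C\epsilon^{-1}\mu Rn\log(2\kappa).
\]

\subsection{Sidon Sets and Subgroups}

Let $\Phi$ be the DFT. Suppose that $S$ is a Sidon set in $\mathbb Z_{n_3}$, meaning that each residue has at most two ordered representations as a sum of two elements of $S$. Expanding the fourth power gives $\|w\|_{(4)}^4\le2\|w\|_{(2)}^4$ whenever $\Phi w$ is supported in $S$. Since $\|w\|_{(2)}^3\le\|w\|_{(1)}\|w\|_{(4)}^2$, we get $\kappa\le\sqrt2$. Thus $m^*$ has order $\mu Rn$.

If $S$ is instead a subgroup, Theorem \ref{lower}(c) gives $m^*\ge c\mu Rn\log n$. Permuting the entries of a multi-rank can therefore change its optimal sample size under the DFT by a factor of order $\log n$.

\subsection{Larger Supports}

Let $\Phi$ be the DFT or the DCT, and fix $q>2$. Bourgain's theorem \cite{Bou} provides sets $S$ with $s\ge n_3^{2/q}$ such that $\|w\|_{(q)}\le C_q\|w\|_{(2)}$ whenever $\Phi w$ is supported in $S$. By interpolation, $\kappa$ is bounded in terms of $q$. Hence $m^*$ again has order $\mu Rn$. Here and for Sidon sets, Theorem \ref{upperB} removes (A3) when $d\ge(nn_3)^\epsilon$ and $\ell\le L^{-2}$.

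For $1<z<n_3$, Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT} provide sets $S$ of size $n_3-z$ with $\kappa\le Cg\log^{5/2}(2+g)$, where $g=\sqrt{(n_3/z)\log z}$. For these supports and $z\le n_3/\log n_3$, the DFT and the DCT attain the order \eqref{new}.

\section{Concluding Remarks}\label{sec5}

The sum of the multi-rank determines the optimal sample size only up to a logarithm. In the range of Theorem \ref{main}, that logarithm is $\log(2n_3/(z+1))$ for the best balanced transformation.

Two limitations remain. Without (A3), our bounds match only when $z$ is proportional to $n_3$, and we do not know whether $\kappa^2$ in Theorem \ref{upperB} can be replaced by $\log(2\kappa)$. When $\mu R$ is much larger than $n_3$, our optimal bounds use the positions of the vanishing slices, and we have not shown that model \eqref{model} attains them.

\section*{Appendix A. Proof of Lemma \ref{contr}}

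Let $\varphi(y)=\min\{|y|,M\}$. This function is $1$-Lipschitz and vanishes at zero. Symmetrization with an independent copy of $\Omega$ gives
\[
[\Delta(F,a,M)]_u\le2\Big[\sup_{\cW\in F}\Big|\sum_{i,j,k}\varepsilon_{ijk}\,\varphi(\delta_{ijk}a_{ij}\re\cW_{ijk})\Big|\Big]_u .
\]
Conditionally on $\Omega$, the contraction principle \cite[Theorem 4.12]{LT}, applied with the convex function $y\mapsto y^u$, removes $\varphi$ at the cost of another factor $2$. The remaining sum is $\re\langle\cH,\cW\rangle$. Finally,
\[
\langle\cH,\cW\rangle=\langle\PT(\cH),\cW\rangle+\langle\cH,\PN(\cW)\rangle,
\]
and duality bounds the second term. \qed

\section*{Appendix B. Proof of Lemma \ref{spec}}

We use the following result of Bandeira and van Handel \cite[Corollary 3.12]{BvH}, applied to the symmetric dilation. Suppose that a real $n_1\times n_2$ matrix $X$ has independent, symmetrically distributed entries bounded by $\beta$. Suppose also that the variances in each row and each column sum to at most $v$. Then
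\[
\PP\{\|X\|>C(\sqrt v+\beta\sqrt y)\}\le(n_1+n_2)e^{-y}\qquad(y>0).
\]

Fix $x\ge L$, and put $\beta=C\alpha(\sqrt{px}+x\sqrt{B/n_3})$. The $t$-th transformed slice of $a\circ\cG$ has independent symmetric entries $a_{ij}\sum_k\Phi_{tk}\cG_{ijk}$ of variance $pa_{ij}^2$. By Bernstein's inequality, the real or imaginary part of a given entry exceeds $\beta$ in modulus with probability at most $e^{-5x}$.

Replace such parts by zero. This preserves independence and symmetry within each of the $2n_3$ real matrices, and it does not increase variances. Apply the quoted bound to each matrix with $v=p\sigma^2$ and $y=5x$. A union bound over entries and slices gives
\[
\PP\Big\{\|a\circ\cG\|>C\big(\sigma\sqrt p+\alpha x\sqrt p+\alpha\sqrt{Bx^3/n_3}\big)\Big\}\le6e^{2L-5x}\le e^{-x}.
\]
Integrating this tail over $x\ge L$ proves the lemma. \qed

\section*{Appendix C. Proof of Lemma \ref{haar}}

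Let $w$ be a fixed unit vector, and let $A$ be a set of $f$ indices with $1\le f<n_3$. Then $\|(\Phi w)_A\|_2^2$ has the law of the $f$-th smallest of $n_3-1$ independent uniform variables on $[0,1]$. Chernoff's bound and a union bound give, respectively,
\begin{equation}\label{beta}
\PP\Big\{\|(\Phi w)_A\|_2^2>\frac{C(f+L)}{n_3}\Big\}\le e^{-5L},\qquad
\PP\{\|(\Phi w)_A\|_2^2\le y\}\le\Big(\frac{en_3y}f\Big)^f .
\end{equation}
The first bound is trivially true for $f=n_3$ as well. Apply it to all $w=e_k$, with $A$ a singleton or one of the sets $S_b$. This proves the assertions on $B$ and $\pi(S_b)$ with probability at least $1-e^{-L}$.

If $z\le\max\{3,\sqrt{n_3}\}$, then $\kappa_*\le\sqrt{n_3}\le4n_3/(z+1)$ and we are done. Otherwise put $\theta=z/n_3$, $j=\lfloor z/4\rfloor\ge z/8$, and $\gamma=c\theta$ with $c$ small. The $j$-sparse unit vectors of $\C^{n_3}$ contain a $\gamma$-net $\mathcal N$ of size at most
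\[
\binom{n_3}j(3/\gamma)^{2j}\le(4e/\theta)^{z/4}(3/\gamma)^{z/2}.
\]
Consider the event that $\|(\Phi w_0)_A\|_2\le4\gamma$ for some $w_0\in\mathcal N$ and some set $A$ of $z-j$ indices outside $S$. By \eqref{beta}, its probability is at most
\[
|\mathcal N|\,2^z(60\gamma^2/\theta)^{3z/4}\le(C\gamma/\theta)^z\le e^{-z}\le e^{-\sqrt{n_3}}.
\]

Suppose that a unit vector $w$ satisfies $\|w\|_1+\sum_{t\notin S}|(\Phi w)_t|\le\gamma\sqrt j$. Deleting the $j$ largest entries of any vector $y$ leaves Euclidean norm at most $\|y\|_1/\sqrt j$. Hence $w$ is within $2\gamma$ of a $j$-sparse unit vector, and so within $3\gamma$ of some $w_0\in\mathcal N$. Likewise $\|(\Phi w)_A\|_2\le\gamma$ for some set $A$ as above. Then $\|(\Phi w_0)_A\|_2\le4\gamma$, and the event occurs.

Outside that event, therefore, $\kappa_*\le\sqrt{n_3}/(\gamma\sqrt j)\le C\theta^{-3/2}$. \qed

\end{document}
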